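\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}\newcommand{\ind}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\poly}{\operatorname{poly}}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\err}{\operatorname{err}}\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\title{Sample-Optimal Proper Agnostic Learning of\linebreak Affine Halfspaces under Log-Concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
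\begin{document}\maketitle

\begin{abstract}
We show that $O(d/\eps)$ labeled samples suffice to learn an affine halfspace in $\R^d$ to error $C\OPT+\eps$, properly and in polynomial time, under every full-dimensional log-concave marginal. The labels are arbitrary, and the mean and covariance are unknown. This sample size is optimal even for noiseless labels and unlimited computation. The previous polynomial-time guarantee used an unspecified polynomial number of samples. At fixed confidence our algorithm performs $O(d^2/\eps)+\poly(d)\,\eps^{-1/2}$ arithmetic operations, and the first term is the cost of reading the sample. The main obstacle is to locate a rare class from $O(d)$ corrupted examples of it, too few for known efficient robust covariance estimators. We approach the class through a sequence of halfspaces of decreasing mass. The slicing theorem implies that, relative to each of them, the class has large second moment in only $O(\log(1/\eps))$ directions. A filter that searches these directions supplies a descent step for a penalized zonoid-depth objective. Localized hinge minimization then refines the resulting estimate.
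\end{abstract}

\section{Introduction}
Without noise, learning a halfspace in $\R^d$ to error $\eps$ takes on the order of $d/\eps$ samples. It is natural to ask whether an efficient learner needs more when the labels are adversarial. For origin-centered halfspaces under isotropic log-concave marginals, localization gives a constant-factor guarantee \cite{abl17}, and $\widetilde O(d/\eps)$ samples are enough \cite{shen21}. An offset changes the problem, because one class may then be rare and its shape may be very different from that of the marginal.

For Gaussian marginals and arbitrary offsets, error $O(\OPT)+\eps$ is attainable \cite{dks18}, with $\widetilde O(d/\eps^2)$ samples \cite{dktz22}. For log-concave marginals, Diakonikolas, Kane, and Ma \cite{dkm26} obtain error $\widetilde O(\OPT)+\eps$ in polynomial time, and error $O(\OPT)+\eps$ in time quasi-polynomial in $1/\eps$. Zheng \cite{zheng26} gives a proper constant-factor learner in polynomial time and asks for smaller exponents. The analysis there uses on the order of $d^4$ examples from the rare class to estimate moments, and on the order of $d/\eps^4$ examples for gradient descent. We reduce the sample size to the optimal order.

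Let $D$ be the law of $(X,Y)\in\R^d\times\{-1,1\}$, with marginal $P$ on $\R^d$. Let $\A$ be the $(d+1)$-dimensional space of affine functions on $\R^d$. With $\sgn 0=1$, put
\[
 \err_D(f)=\Pp_D(\sgn f(X)\ne Y),\qquad \OPT_D=\inf_{f\in\A}\err_D(f).
\]

\begin{theorem}[Linear sample complexity]\label{thm:main}
For a universal constant $C$, there is a randomized algorithm with the following property. Let $P$ be any full-dimensional log-concave law, let the labels be arbitrary, and let $\eps,\delta\in(0,1/2)$. From at most
\[
 C\,\frac{d+\sqrt d\,\log(1/\delta)}{\eps}
\]
independent samples of $D$, the algorithm computes a nonconstant $\widehat f\in\A$ that satisfies
\[
 \err_D(\widehat f)\le C\OPT_D+\eps
\]
with probability at least $1-\delta$. It performs at most $C(d^2\eps^{-1}+d^C\eps^{-1/2})\log^2(2/\delta)$ real-arithmetic operations.
\end{theorem}

The only inputs are $d,\eps,\delta$ and the sample. No bound depends on the mean of $P$ or on the conditioning of its covariance. The theorem therefore strengthens both Theorem~1.1 and Corollary~1.2 of \cite{zheng26}. To our knowledge, this sample bound is new for affine halfspaces even when $P$ is Gaussian.

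\begin{corollary}[Optimality]\label{cor:opt}
Let $d\ge2$, let $\eps$ and $\delta$ be below a small universal constant, and suppose $\log(1/\delta)=O(\sqrt d)$. Then the sample complexity of attaining error $C\OPT_D+\eps$ under log-concave marginals is $\Theta(d/\eps)$. This holds both for unrestricted learners and for proper polynomial-time learners.
\end{corollary}

The upper bound is Theorem~\ref{thm:main}. The lower bound is known: $\Omega((d+\log(1/\delta))/\eps)$ samples are necessary already for noiseless origin-centered halfspaces under the Gaussian law \cite{long95,bl13}. For smaller $\delta$, our confidence term exceeds this lower bound by a factor of at most $O(\sqrt d)$.

\paragraph{Computational model.}
We work in the real-arithmetic model of \cite{zheng26}, with arithmetic operations, comparisons, square roots, matrix decompositions, and random bits. Semidefinite programming is not needed. We make no claim about bit complexity.

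\paragraph{Proof overview and related work.}
Let $H=\{f_*\ge0\}$ be the smaller class of a nearly optimal halfspace, let $p=P(H)$, and let $Q=P\mid H$. From \cite{zheng26} we take the plan of first finding a halfspace of mass $\Theta(p)$ that contains much of $H$, and the use of the zonoid-depth dual objective $\E_Ph_+$ \cite{km97} for this purpose. That paper finds the halfspace after robustly estimating the covariance of $Q$. For arbitrary outliers, statistical-query lower bounds indicate that efficient covariance estimation needs nearly $d^2$ samples \cite{dks17}. Our budget provides only $O(d)$ examples from $H$ when $p$ is of order $\eps$.

We instead maintain a halfspace $K$ containing most of $Q$, and reduce its mass by a constant factor in each step. Label noise does not affect $R=P\mid K$, so its second moments are easy to estimate. We show, using the slicing theorem of Klartag and Lehec \cite{kl25}, that the second moments of $Q$ greatly exceed those of $R$ in at most $O(\log(1/p))$ directions. A spectral filter in the style of \cite{dkk16} therefore only has to distinguish outliers from true variance inside a subspace of logarithmic dimension. In that dimension, random subsamples that happen to avoid all outliers \cite{fb81} can be found quickly. The principle that conditioning a log-concave law changes its moments only on a small subspace is used in \cite{dkm26}, where the dimension is polylogarithmic and the search is quasi-polynomial.

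The filtered sample need not determine the covariance of $Q$. It does identify an affine function that is small on $Q$ and negative on average under $R$, which is enough for one descent step. The same $O(d)$ positive examples serve in all steps, and the costs of the fresh samples form a geometric series. Once $P(K)=\Theta(p)$, we apply the margin-based localization of \cite{bl13,abl17} in the norm of $K$. The two geometric estimates used there, Lemmas~\ref{lem:strip} and~\ref{lem:param}, are versions of Lemmas~7.1 and~7.2 of \cite{zheng26}. We prove them in the forms we need.

\section{Log-concave estimates for affine functions}\label{sec:elementary}
The letters $c,C$ denote positive universal constants whose values may vary. All laws on $\R^d$ that we call log-concave are full-dimensional. For such a law $\mu$, write $\norm u_\mu=(\E_\mu u^2)^{1/2}$, which is a Euclidean norm on $\A$. Let $\Delta(f,g)=\{\sgn f\ne\sgn g\}$. A \emph{cap} is a set $\{h>0\}$ of positive probability with $h\in\A$; the whole space is allowed.

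We recall standard facts \cite{borell75,cw01,lv07}. Affine images and convex restrictions preserve log-concavity. For nonempty convex sets $A,B$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:borell}
 \mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}.
\end{equation}
In particular, $t\mapsto\mu(u\ge t)$ is log-concave. For nonzero $u\in\A$ and $t\ge0$,
\begin{equation}\label{eq:oned}
 \mu(|u|\le t\norm u_\mu)\le Ct,\qquad \mu(|u|\ge t\norm u_\mu)\le Ce^{-ct}.
\end{equation}
Fix a universal $c_1\in(0,1)$ for which the first probability is at most $1/4$ at $t=c_1$. Then $\E_\mu|u|\ge\frac34c_1\norm u_\mu$. If $\mu(A)\ge\pi$, applying~\eqref{eq:oned} with $t=c\pi$ gives the nontrivial half of
\begin{equation}\label{eq:restrict}
 c\pi\norm u_\mu\le\norm u_{\mu\mid A}\le\pi^{-1/2}\norm u_\mu.
\end{equation}
An isotropic log-concave density in the plane is at least $c$ on the disc of radius $c$ about the origin. Finally, the slicing theorem \cite{kl25}, in its standard equivalent form for measures, states that every isotropic log-concave density $\varphi$ on $\R^s$ satisfies
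\begin{equation}\label{eq:slicing}
 \sup\varphi\le C^s.
\end{equation}

Each batch of samples will be assigned an integer \emph{level} $n\ge d$. We say that a statement holds \emph{at level $n$} if, conditionally on all earlier randomness, it fails with probability $O(e^{-\sqrt n})$. For a class of VC dimension $O(d)$, the VC inequality shows that $C(\xi)n$ samples estimate all probabilities to additive error $\xi$ at level $n$.

\begin{lemma}[Empirical norms]\label{lem:empirical}
Fix $\xi\in(0,1/2)$. Let $\widehat\E$ be the average over at least $C(\xi)n$ samples of a log-concave law $\mu$, and let $\nu(u)=(\widehat\E u^2)^{1/2}$. At level $n$, all $u\in\A$ satisfy
\[
 |\nu(u)^2-\norm u_\mu^2|\le\xi\norm u_\mu^2,\qquad |\widehat\E u-\E_\mu u|\le\xi\norm u_\mu.
\]
\end{lemma}
\begin{proof}
By affine invariance, assume that $\mu$ is isotropic. Append independent Gaussian coordinates to reach dimension $n'=Cn$. By \cite[Theorem 4.1]{alpt10}, the empirical second-moment matrix of at least $C(\xi)n'$ isotropic log-concave vectors in $\R^{n'}$ is within $\xi/2$ of the identity in operator norm, with probability at least $1-e^{-c\sqrt{n'}}$. Bernstein's inequality on a $1/2$-net of the sphere bounds the norm of the empirical mean by $\xi/2$, with probability at least $1-e^{-n}$. Expanding $u$ into its constant and linear parts gives both claims.
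\end{proof}

The next lemma controls both sides of the boundary of a cap, using norms measured only inside it.

\begin{lemma}[Strips at a cap boundary]\label{lem:strip}
Let $K=\{h>0\}$, $q=P(K)>0$, and $R=P\mid K$. Suppose $\norm h_R=1$ and $\norm v_R,\norm{v'}_R\le1$, and put $W=|v|+|v'|$. There is a universal $r_*>0$ such that, for $b\in[0,1]$, $r\in[0,r_*]$, and $s\ge0$,
\begin{equation}\label{eq:strip}
 P(|h|\le b+rW,\ W\ge s)\le Cq(b+r)e^{-cs}.
\end{equation}
Consequently, for any normalization of $h$ and any $v\in\A$ with $\norm v_R\le r_*\norm h_R$,
\begin{equation}\label{eq:smooth}
 \E_P(h+v)_+\le q\left(\E_Rh+\E_Rv+C\norm v_R^2/\norm h_R\right).
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$ let $A=\{|h|\le t,\ v\ge s\}$. We first show that
\begin{equation}\label{eq:rectangle}
 P(A)\le Cqt\,e^{Ct-cs}.
\end{equation}
We may assume $A$ is nonempty. Each of the events $\{h\le c_1\}$, $\{h>2\}$, $\{v<-2\}$ has $R$-probability at most $1/4$. Hence $B_0=\{c_1<h\le2,\ v\ge-2\}$ has $P(B_0)\ge q/4$.

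Suppose $t>c_1/20$, and set $\lambda=c_1/(c_1+t)$. The set $\lambda A+(1-\lambda)B_0$ lies in $K\cap\{v\ge\lambda s-2\}$, whose probability is at most $Cqe^{-c\lambda s}$. By~\eqref{eq:borell}, $P(A)/q\le C^{1/\lambda}e^{-cs}$, which gives~\eqref{eq:rectangle}.

Suppose $t\le c_1/20$. By averaging, there is $a\in[c_1,2]$ for which $B=\{|h-a|\le t,\ v\ge-2\}$ has $P(B)\ge qt/8$. For $\lambda\in[1/4,1/2]$,
\[
 \lambda A+(1-\lambda)B\subseteq\{|h-(1-\lambda)a|\le t\}\cap K\cap\{v\ge s/4-2\}.
\]
Values of $\lambda$ spaced $3t/c_1$ apart give at least $c/t$ disjoint sets of this form. One of them has probability at most $Cqte^{-cs}$. For this $\lambda$, \eqref{eq:borell} gives $(P(A)/(qt))^\lambda\le Ce^{-cs}$, and~\eqref{eq:rectangle} follows.

Now split the event in~\eqref{eq:strip} according to $k=\lfloor W\rfloor$, and apply~\eqref{eq:rectangle} to $\pm v$ and $\pm v'$. Its probability is at most
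\[
 \sum_{k\ge\lfloor s\rfloor}Cq\,(b+r(k+1))\,e^{Cr(k+1)-ck/2}.
\]
For small $r_*$ this proves~\eqref{eq:strip}. For~\eqref{eq:smooth}, normalize $\norm h_R=1$ and use
\[
 (h+v)_+\le(h+v)\ind_K+|v|\ind\{|h|\le|v|\}.
\]
Integrating~\eqref{eq:strip} over $s$, with $b=0$, $r=\norm v_R$, and $W=|v|/r$, bounds the expectation of the last term by $Cqr^2$.
\end{proof}

\begin{lemma}[Disagreement controls distance]\label{lem:param}
Let $R$ be log-concave, and suppose $R(f\ge0)\in[b_0,1-b_0]$ for some $b_0>0$. If $g\in\A$ satisfies $R(\Delta(f,g))\le c(b_0)$, then for some $t>0$,
\[
 \norm{tg-f}_R\le C(b_0)\,R(\Delta(f,g))\,\norm f_R.
\]
\end{lemma}
\begin{proof}
Constants in this proof depend on $b_0$. Put $R$ in isotropic position and project to a plane on which $f$ and $g$ are defined. If $d=1$, first append a Gaussian coordinate. By~\eqref{eq:restrict}, the two laws obtained by conditioning on the sign of $f$ have bounded means and covariances comparable to the identity. The density of $R$ is therefore at least $c$ on discs of radius $c$ about these two means. By log-concavity, the same holds about the point where the segment between the means meets $\{f=0\}$.

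Translate, rotate, and rescale to obtain coordinates with $c\le\norm{x_1}_R,\norm{x_2}_R\le C$, in which $f$ is a positive multiple of $x_1$ and the density is at least $c$ on $[-1,1]^2$. Write $g=g_0+g_1x_1+g_2x_2$. On each horizontal segment of this square, the disagreement has length at least $1$ if $g_1\le0$. Otherwise it has length $\min\{1,|g_0+g_2x_2|/g_1\}$. Small disagreement thus forces $g_1>0$ and $(|g_0|+|g_2|)/g_1\le CR(\Delta(f,g))$. This bounds $\norm{g/g_1-x_1}_R$ as required.
\end{proof}

\section{The minority class inside a larger cap}\label{sec:cap}
Through Section~\ref{sec:local}, fix $f_*\in\A$ and write
\[
 H=\{f_*\ge0\},\qquad p=P(H),\qquad Q=P\mid H,\qquad \eta=\err_D(f_*).
\]
For a small universal $\alpha$ and a known number $\widehat p\le1$, we assume
\begin{equation}\label{eq:regime}
 \eps\le p\le1/2,\qquad \eta\le\alpha p,\qquad p/2\le\widehat p\le2p.
\end{equation}
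Call a cap $K$ \emph{admissible} if $Q(K)\ge3/4$. We compare $Q$ with $R=P\mid K$ in two ways: $Q$ is much wider than $R$ in few directions, and it is narrower in the direction of $f_*$.

\begin{lemma}[Few wide directions]\label{lem:wide}
Let $K$ be admissible. Every subspace $V\subseteq\A$ with $\dim V\ge\log(4/p)+2$ contains a nonzero $u$ such that $\norm u_Q\le C\norm u_R$.
\end{lemma}
\begin{proof}
Suppose that $\norm u_R\le\theta\norm u_Q$ throughout $V$, where $\theta$ is a sufficiently small universal constant. The subspace $\{u\in V:\E_Qu=0\}$ has dimension $s>\log(4/p)$. Let $U=(u_1,\dots,u_s)$ be a basis of it that is orthonormal in $L^2(Q)$. Then $U:\R^d\to\R^s$ is an affine surjection, and its law under $Q$ is isotropic and log-concave.

Let $\varphi$ be the log-concave density of $U$ under $R$. Since $\E_R\norm U^2\le\theta^2s$, half its mass lies in the ball of radius $\theta\sqrt{2s}$. This ball has volume at most $(C\theta)^s$, so $\varphi(z_0)\ge(C'\theta)^{-s}$ at some point $z_0$. Put
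\[
 \Omega=\{z:\varphi(z)\ge e^{-4s}\varphi(z_0)\}.
\]
The volume of $\Omega$ is at most $(e^4C'\theta)^s$. By~\eqref{eq:slicing}, $Q(U\in\Omega)\le1/2$ when $\theta$ is small. On the other hand, log-concavity gives
\[
 R(U\notin\Omega)\le e^{-2s}\int\sqrt{\varphi(z)\varphi(z_0)}\,dz
 \le e^{-2s}\int\varphi\Bigl(\frac{z+z_0}2\Bigr)dz=2^se^{-2s}\le e^{-s}.
\]
Admissibility now yields
\[
 p/4\le p\,Q(K\cap\{U\notin\Omega\})\le P(K\cap\{U\notin\Omega\})\le e^{-s},
\]
contrary to $s>\log(4/p)$.
\end{proof}

\begin{lemma}[The comparator is a narrow direction]\label{lem:narrow}
If $K$ is admissible and $q=P(K)\ge2p$, then
\[
 \norm{f_*}_Q\le\frac{C\norm{f_*}_R}{\log(q/p)},\qquad
 \E_Rf_*\le\Bigl(-\tfrac34c_1+2\sqrt{p/q}\Bigr)\norm{f_*}_R.
\]
\end{lemma}
\begin{proof}
Normalize $\norm{f_*}_Q=1$, and let $F(t)=R(f_*\ge t)$. Then $F(0)\le p/q$. Since $Q(K)\ge3/4$ and $Q(f_*<c_1)\le1/4$, we also have $F(c_1)\ge p/(2q)$. Concavity of $\log F$ gives $F(-t)\le(p/q)2^{t/c_1}$ for $t\ge0$. Markov's inequality gives $F(-2\norm{f_*}_R)\ge3/4$, and the first claim follows. For the second, write $\E_Rf_*=-\E_R|f_*|+2\E_R[f_*\ind_H]$ and apply Cauchy--Schwarz to the last term.
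\end{proof}

\section{A robust cap norm from a linear sample}\label{sec:robust}
Fix a small constant $\beta>0$. Call a list $x_1,\dots,x_m$ \emph{good} if there is $G\subseteq[m]$, with $|G|\ge(1-\beta)m$, such that every nonzero $u\in\A$ satisfies
\begin{equation}\label{eq:good}
 \frac1m\sum_{i\in G}u(x_i)^2\le2\norm u_Q^2,\qquad
 \#\{i\in G:|u(x_i)|>c_1\norm u_Q\}\ge\tfrac23m.
\end{equation}

\begin{lemma}[Observed positives]\label{lem:good}
Let $\beta\le1/24$, $\alpha\le\beta/4$, and $m\ge C(\beta)n$. At level $n$, a batch of $\lceil8m/\widehat p\rceil$ samples contains $m$ positively labeled points, and the first $m$ of them form a good list.
\end{lemma}
\begin{proof}
We have $\Pp(Y=1)\ge p-\eta\ge\widehat p/4$, so a Chernoff bound gives the first assertion. The law of $X$ given $Y=1$ is within total variation distance $2\eta/p\le\beta/2$ of $Q$. Couple the points one at a time with independent samples of $Q$, and let $G$ be the set of indices at which they agree. Another Chernoff bound gives $|G|\ge(1-\beta)m$. Apply Lemma~\ref{lem:empirical} and the VC inequality for slabs, with accuracy $\beta$, to the samples of $Q$. Since $3/4-2\beta\ge2/3$, this gives~\eqref{eq:good}.
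\end{proof}

Goodness does not refer to a cap, so one list can be reused for caps chosen adaptively. For weights $a\in[0,1]^m$, define
\[
 \norm u_{a,1}=\frac1m\sum_ia_i|u(x_i)|,\qquad
 \norm u_{a,2}=\Bigl(\frac1m\sum_ia_iu(x_i)^2\Bigr)^{1/2}.
\]

\begin{proposition}[Filtering relative to a cap]\label{prop:filter}
Let $\beta$ be below a universal constant, and let $K$ be admissible. Suppose we are given a good list and a Euclidean norm $\nu$ within a factor two of $\norm\cdot_R$. In $\eps^{-1/4}\poly(d,m,\log(1/\eps),\log(1/\delta'))$ operations, one can compute weights such that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:filter}
 \tfrac12c_1\norm u_Q\le\norm u_{a,1}\le C\norm u_Q+C\sqrt\beta\,\norm u_R
 \qquad(u\in\A).
\end{equation}
The constant $C$ does not depend on $\beta$.
\end{proposition}
\begin{proof}
Start with all weights equal to one. We maintain
\begin{equation}\label{eq:invariant}
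 \sum_{i\in G}(1-a_i)\le\sum_{i\notin G}(1-a_i).
\end{equation}
At most $\beta m$ weight is then removed from $G$. By~\eqref{eq:good} and Cauchy--Schwarz,
\begin{equation}\label{eq:sandwich}
 \tfrac12c_1\norm u_Q\le\norm u_{a,1}\le\norm u_{a,2},\qquad
 \norm u_{a,1}\le\sqrt2\,\norm u_Q+\sqrt\beta\,\norm u_{a,2}.
\end{equation}

Call $u$ a \emph{witness} if $\norm u_{a,2}=1$ and $\norm u_{a,1}\le c_1/4$. This condition can be checked. A witness has $\norm u_Q\le1/2$, so the indices in $G$ contribute at most half of $\norm u_{a,2}^2$. The update
\[
 a_i\leftarrow a_i\Bigl(1-\frac{u(x_i)^2}{\max_{j:a_j>0}u(x_j)^2}\Bigr)
\]
therefore preserves~\eqref{eq:invariant}. It sets a positive weight to zero, so there are at most $m$ updates.

To search for a witness, diagonalize $\norm\cdot_{a,2}^2$ with respect to $\nu^2$. Let $V$ be the span of the top
\[
 s=\min\{d+1,\ \lceil\log(4/\eps)\rceil+2\}
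\]
eigenvectors. In one trial, draw a list $I$ of $k=\lceil Cs\rceil$ independent uniform indices from $[m]$. Let $\norm u_I^2$ be the average of $u(x_i)^2$ over $I$. Minimize $\norm u_I$ over $u\in V$ with $\norm u_{a,2}=1$, which is an eigenvalue problem, and test whether the minimizer is a witness.

Suppose some $u_0\in V$ has $\norm{u_0}_{a,2}=1$ and $\norm{u_0}_Q\le c_1^2/100$. All indices of $I$ lie in $G$ with probability at least $(1-\beta)^k$, which exceeds $(\eps/2)^{1/4}$ for small $\beta$. Conditionally on this event, they are independent and uniform on $G$. By~\eqref{eq:good} and Markov's inequality, $\norm{u_0}_I\le4\norm{u_0}_Q$ with probability at least $3/4$. The sets $\{|u|>t\}$ with $u\in V$ have VC dimension $O(s)$. Hence, with probability at least $3/4$, every nonzero $u\in V$ satisfies $|u(x_i)|>c_1\norm u_Q$ on at least a quarter of $I$, and so $\norm u_I\ge c_1\norm u_Q/2$. When both events occur, the minimizer has $\norm u_Q\le8c_1/100$. By~\eqref{eq:sandwich} it is a witness, provided $\sqrt\beta\le c_1/8$.

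We stop when $\lceil C\eps^{-1/4}\log((m+1)/\delta')\rceil$ consecutive trials find no witness. A union bound over the updates shows that, with probability at least $1-\delta'$, no such $u_0$ exists at termination. That is,
\begin{equation}\label{eq:onV}
 \norm u_{a,2}\le C\norm u_Q\qquad(u\in V).
\end{equation}
If $V\ne\A$, Lemma~\ref{lem:wide} and~\eqref{eq:onV} give a nonzero $u\in V$ with $\norm u_{a,2}\le C\nu(u)$. The $s$th eigenvalue, and hence every later one, is then at most $C$.

Decompose any $u\in\A$ as $u'+u''$, where $u'\in V$ and $u''$ is $\nu$-orthogonal to $V$. We have shown that $\norm{u''}_{a,2}\le C\nu(u'')\le C\norm u_R$. By~\eqref{eq:onV} and~\eqref{eq:sandwich},
\[
 \norm{u'}_{a,2}\le C(\norm u_Q+\norm{u''}_Q)\le C(\norm u_Q+\norm{u''}_{a,2}).
\]
Thus $\norm u_{a,2}\le C(\norm u_Q+\norm u_R)$. Substituting this into~\eqref{eq:sandwich} proves~\eqref{eq:filter}.
\end{proof}

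\section{Balancing by descent}\label{sec:descent}
For $h\in\A$, put
\[
 L(h)=\E_Ph_+,\qquad \sigma(h)=\E_Qh-2\sqrt{\Var_Qh}.
\]
Say that $h$ is \emph{$q$-feasible} if $\sigma(h)>0$ and $L(h)\le q\sigma(h)$. The constant function $1$ is $1$-feasible. If $\sigma(h)>0$, Chebyshev's inequality shows that $\{h>0\}$ is admissible. The variance penalty thus prevents losses of $Q$-mass from accumulating over the steps. We will also use
\begin{equation}\label{eq:sigma}
 \sigma(h+t)=\sigma(h)+t\quad(t\in\R),\qquad \sigma(h+v)\ge\sigma(h)-3\norm v_Q\quad(v\in\A).
\end{equation}
The algorithm never evaluates $L$ or $\sigma$.

Let $\tau\in(0,1)$ be a small universal constant, and set $\xi=c_1\tau/128$ and $\gamma=c_1^2/192$. One step takes a pair $(h,q)$, where either $h=1$ and $q=1$, or $q\le1-\xi$. At level $n$ it proceeds as follows.
\begin{enumerate}
\item If $q<1$, draw $Cn/q$ fresh points. Subtract from $h$ its empirical upper quantile of mass $(1+\xi/2)q$. In either case, put $K=\{h>0\}$ and $R=P\mid K$.
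\item From $O(n/q)$ further points, retain the first $C(\xi)n$ that fall in $K$. Use them to form $\widehat\E$ and $\nu$ as in Lemma~\ref{lem:empirical}.
\item Compute weights $a$ on the good list by Proposition~\ref{prop:filter}.
\item Minimize the convex function $\widehat\E u+\norm u_{a,1}/\gamma$ over $\nu(u)\le1$, to additive error $c_1/8$. Return $h'=h+\tau\nu(h)u$.
\end{enumerate}

\begin{lemma}[One descent step]\label{lem:step}
There are universal choices of $\tau$, $\beta$, and $K_0\ge8$ for which the following holds at level $n$. If $h$ is $q$-feasible, then $K$ is admissible and $q\le P(K)\le(1+\xi)q$. If also $q\ge K_0\widehat p$ and the filter succeeds, then $h'$ is $(1-\xi)q$-feasible.
\end{lemma}
\begin{proof}
Write $q'=P(K)$. Suppose first that $q<1$. A $q$-feasible function is then nonconstant, so its law has no atoms. Chernoff bounds at the two true quantiles give $q'\in[q,(1+\xi)q]$. Let $h_{\rm in}$ be the function before the shift. The function
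\[
 t\longmapsto L(h_{\rm in}+t)-q'\sigma(h_{\rm in}+t)
\]
is convex, with derivative $P(h_{\rm in}+t>0)-q'$. It is nonpositive at $t=0$ and is minimized at the chosen shift. Therefore the shifted function satisfies
\begin{equation}\label{eq:centroid}
 0<M:=\E_Rh=L(h)/q'\le\sigma(h).
\end{equation}
This also holds when $h=1$ and $q=1$. In particular, $K$ is admissible. Since $q'\ge q$, Step~2 collects enough points at level $n$, and Lemma~\ref{lem:empirical} applies to $R$.

Consider $u_*=f_*/\nu(f_*)$. We have $q'/p\ge K_0/2$. If $K_0$ is large and $\beta$ is small, Lemma~\ref{lem:narrow} and~\eqref{eq:filter} give
\[
 \widehat\E u_*\le-c_1/2,\qquad
 \norm{u_*}_{a,1}\le\frac C{\log(K_0/2)}+C\sqrt\beta\le\gamma c_1/8.
\]
The function $u$ found in Step~4 therefore has objective value at most $-c_1/4$. Since $\widehat\E u\ge-\nu(u)\ge-1$, it follows that $\norm u_{a,1}\le\gamma$. Lemma~\ref{lem:empirical} and~\eqref{eq:filter} now yield
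\[
 \E_Ru\le-c_1/8,\qquad \norm u_R\le2,\qquad \norm u_Q\le2\gamma/c_1=c_1/96.
\]

Put $z=\tau\nu(h)/M$. Since $M=\E_R|h|$ is comparable to $\norm h_R$, we have $\tau/2\le z\le C\tau$. For small $\tau$, \eqref{eq:smooth}, \eqref{eq:sigma}, and~\eqref{eq:centroid} give
\begin{align*}
 L(h')&\le q'M(1-c_1z/8+Cz^2)\le q'M(1-c_1z/16),\\
 \sigma(h')&\ge M(1-c_1z/32)>0.
\end{align*}
Consequently,
\[
 \frac{L(h')}{\sigma(h')}\le q'(1-c_1z/32)\le(1+\xi)(1-2\xi)q\le(1-\xi)q.\qedhere
\]
\end{proof}

Put $q_j=(1-\xi)^j$, and let $J$ be the least $j\ge0$ with $q_j\le K_0\widehat p$. Starting from $h=1$, perform the full step for $q_0,\dots,q_{J-1}$. Then perform only Steps~1 and~2 for $q_J$.

\begin{proposition}[The balanced cap]\label{prop:balance}
If all steps succeed, the final cap $K$, its law $R$, and its norm $\nu$ satisfy
\[
 2p\le P(K)\le4K_0p,\qquad \frac3{16K_0}\le R(H)\le\frac12,
\]
and the norms $\nu$, $\norm\cdot_R$, and $\norm\cdot_Q$ agree up to universal factors.
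\end{proposition}
\begin{proof}
By induction, the input to step $j$ is $q_j$-feasible. The final cap is therefore admissible and has mass in $[q_J,(1+\xi)q_J]$. If $J=0$, its mass is $1\in[2p,2K_0p]$. Otherwise $(1-\xi)K_0\widehat p<q_J\le K_0\widehat p$. This proves the bounds on $P(K)$, and those on $R(H)=pQ(K)/P(K)$ follow. The event $K\cap H$ has constant probability under both $R$ and $Q$. By~\eqref{eq:restrict}, both norms are comparable to the norm of $P\mid K\cap H$.
\end{proof}

\section{Localization in the cap norm}\label{sec:local}
Keep the final $K$, $R$, and $\nu$, and normalize $\nu(f_*)=1$. Apply Lemma~\ref{lem:strip} to the cap $\{f_*>0\}$ and use the equivalence of norms. This gives a universal $\bar r>0$ such that, for $b,r\in[0,\bar r]$, $\nu(v),\nu(v')\le2r$, and $s\ge0$,
\begin{equation}\label{eq:targetstrip}
 P\bigl(|f_*|\le b+|v|+|v'|,\ |v|+|v'|\ge sr\bigr)\le Cp(b+r)e^{-cs}.
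\end{equation}
The following lemma requires concentration of the hinge loss only at the comparator. Uniform convergence is needed only for classification errors, at constant accuracy.

\begin{lemma}[One hinge fit]\label{lem:hinge}
Fix $\kappa\in(0,1)$ and $\Gamma\ge1$. Let $B\subseteq\R^d$ and $\rho\in(0,1]$. Suppose a convex set $\mathcal G\subseteq\A$ contains a positive multiple $\phi$ of $f_*$ such that
\begin{equation}\label{eq:hingeconditions}
 P(B\cap\{|\phi|\le1\})\le\kappa\rho,\qquad
 P(B\cap\{|\phi|\ge s\})\le\Gamma\rho e^{-s/\Gamma}\quad(s\ge0).
\end{equation}
Suppose also that $\eta\le c(\kappa,\Gamma)\rho$. Draw $N=\lceil C(\kappa,\Gamma)n/\rho\rceil$ labeled samples, and let $g\in\mathcal G$ minimize
\[
 \sum_{i:x_i\in B}(1-y_ig(x_i))_+
\]
to additive error $\kappa\rho N$. At level $n$, at most $2\Gamma\rho N$ samples lie in $B$, and $P(B\cap\Delta(g,f_*))\le10\kappa\rho$.
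\end{lemma}
\begin{proof}
Taking $s=0$ gives $P(B)\le\Gamma\rho$, so the count follows from a Chernoff bound. Let $Z=\ind_B(X)(1-Y\phi(X))_+$. For integers $k\ge1$, the tail assumption gives
\[
 \E Z^k\le\E[\ind_B(1+|\phi|)^k]\le k!\,C(\Gamma)^k\rho.
\]
Where $Y=\sgn f_*(X)$, we have $Z\le\ind_B\ind\{|\phi|\le1\}$. Cauchy--Schwarz on the complementary event gives $\E Z\le\kappa\rho+C(\Gamma)\sqrt{2\eta\rho}\le2\kappa\rho$. By Bernstein's inequality, the empirical loss of $\phi$ is at most $3\kappa\rho N$, except with probability $e^{-c(\kappa,\Gamma)\rho N}$. Thus $g$ makes at most $4\kappa\rho N$ mistakes on the samples in $B$.

If $P(B)\le\kappa\rho$, the conclusion is immediate. Otherwise, at level $n$, at least $NP(B)/2\ge\kappa\rho N/2$ samples lie in $B$. The VC inequality for the conditional law, with accuracy $\kappa/\Gamma$, gives
\[
 \Pp(\sgn g(X)\ne Y\mid X\in B)\le8\kappa\rho/P(B)+\kappa/\Gamma.
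\]
Multiply by $P(B)$ and add $\eta\le\kappa\rho$.
\end{proof}

The refinement uses universal constants $\Lambda,\omega,r_0,\omega_0$. Put $r_j=2^{-j}r_0$, and let $J'$ be the least $j\ge0$ with $r_j\widehat p\le\eps$. Perform an initial hinge fit with
\[
 B=K,\qquad \rho=\widehat p,\qquad \mathcal G=\{g/\omega_0:\nu(g)\le1\},
\]
and scale its output to a function $g_0$ with $\nu(g_0)=1$. For $j=0,\dots,J'-1$, perform a fit on a fresh batch with
\[
 B=\{|g_j|\le\Lambda r_j\},\qquad \rho=r_j\widehat p,\qquad
 \mathcal G=\{g/(\omega r_j):\nu(g-g_j)\le r_j\},
\]
and scale its output to a function $g_{j+1}$ with $\nu(g_{j+1})=1$.

\begin{proposition}[Refinement]\label{prop:refine}
The constants can be chosen so that $P(\Delta(g_{J'},f_*))\le C(\eta+\eps)$, provided each fit that meets the hypotheses of Lemma~\ref{lem:hinge} satisfies its conclusion.
\end{proposition}
\begin{proof}
We repeatedly use the inequality $\nu(g/\nu(g)-f)\le2\nu(g-f)$, valid when $\nu(f)=1$.

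Consider round $j$. Write $r=r_j$ and $v=g_j-f_*$, and suppose that $\nu(v)\le r$ and $\Lambda r\le\bar r$. On the band $B$ we have $|f_*|\le\Lambda r+|v|$. By~\eqref{eq:targetstrip},
\[
 P(|f_*|\le\omega r)\le C\omega rp,\qquad P(B)\le C\Lambda rp,\qquad
 P(B\cap\{|f_*|\ge(\Lambda+s)r\})\le C\Lambda rpe^{-cs}.
\]
For any fixed $\kappa$, the choice $\omega=c\kappa$ therefore gives~\eqref{eq:hingeconditions} for $\phi=f_*/(\omega r)$, with $\Gamma=\Gamma(\kappa,\Lambda)$. Let $\alpha_1=c(\kappa,\Gamma)$ be the noise threshold of Lemma~\ref{lem:hinge}, and suppose $\eta\le\alpha_1r\widehat p$. Write the fitted function as $g/(\omega r)$. Its disagreement with $f_*$ inside $B$ is at most $10\kappa r\widehat p$.

Put $v'=g-f_*$, so that $\nu(v')\le2r$. A point of $\Delta(g,f_*)\setminus B$ satisfies $|f_*|\le|v'|$ and $\Lambda r<|f_*+v|\le|v|+|v'|$. By~\eqref{eq:targetstrip}, these points have mass at most $Crpe^{-c\Lambda}$. Since $P(K)\ge2p\ge\widehat p$,
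\[
 R(\Delta(g,f_*))\le(10\kappa+Ce^{-c\Lambda})r.
\]
Choose $\Lambda\ge5$ large and $\kappa$ small. Lemma~\ref{lem:param} and Proposition~\ref{prop:balance} then give $\nu(g_{j+1}-f_*)\le r/2$. Now fix $r_0=\min\{\bar r,1\}/\Lambda$.

For the initial fit, apply~\eqref{eq:oned} under $R$. For any fixed $\kappa_0$, it gives~\eqref{eq:hingeconditions} with $\kappa_0$ in place of $\kappa$, where $\phi=f_*/\omega_0$, $\omega_0=c\kappa_0$, and $\Gamma=\Gamma(\kappa_0)$. The noise condition holds when $\alpha$ is small. Hence $R(\Delta(g_0,f_*))\le10\kappa_0$, and Lemma~\ref{lem:param} gives $\nu(g_0-f_*)\le r_0$ when $\kappa_0$ is small.

Let $j_*$ be the first index $j$ with $j=J'$ or $\eta>\alpha_1r_j\widehat p$. By induction, $\nu(g_{j_*}-f_*)\le r_{j_*}$. In every later round, the definition of $\mathcal G$ alone forces $\nu(g_{j+1}-g_j)\le2r_j$. Therefore $\nu(g_{J'}-f_*)\le5r_{j_*}\le\bar r$. A final application of~\eqref{eq:targetstrip} gives
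\[
 P(\Delta(g_{J'},f_*))\le P(|f_*|\le|g_{J'}-f_*|)\le Cpr_{j_*}\le C(\eps+\eta/\alpha_1).\qedhere
\]
\end{proof}

\section{The learning algorithm}\label{sec:algorithm}
The constants are fixed in this order: $\tau,\xi,\gamma$; then $K_0$ and $\beta$; then the constants of Section~\ref{sec:local}; and finally $\alpha$. None depends on $d$, $\eps$, $\delta$, or $D$.

One \emph{run} does the following for each of the two orientations of the labels. Let $\widehat p$ be the fraction of positive labels among $Cd/\eps$ samples. If $\widehat p<\eps/2$, abandon this orientation. Otherwise collect the list of Lemma~\ref{lem:good}, construct the cap of Proposition~\ref{prop:balance}, and compute $g_{J'}$. Retain this function, with its sign reversed if the labels were reversed.

The run also retains two substitutes for the constant classifiers. Let $t$ be the largest first coordinate among $Cd/\eps$ fresh points, and retain $\pm(e_1^Tx-t)$. Except with probability $(1-\eps)^{Cd/\eps}\le e^{-Cd}$, each differs from the corresponding constant on mass at most $\eps$.

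For the analysis, fix $f_*$ with $\eta=\err_D(f_*)\le\OPT_D+\eps$, and take the orientation in which its positive class has mass $p\le1/2$. If $p<\eps$ or $\eta>\alpha p$, the substitute for the negative constant has error at most
\[
 \eta+p+\eps\le(1+1/\alpha)\eta+2\eps.
\]
Otherwise $|\Pp(Y=1)-p|\le\alpha p$, and a Chernoff bound gives~\eqref{eq:regime}. If the subsequent batches and filters succeed, Proposition~\ref{prop:refine} applies. In either case, one of the at most four retained functions satisfies
\begin{equation}\label{eq:run}
 \err_D(f)\le C(\OPT_D+\eps).
\end{equation}

\section{Sample size, implementation, and confidence}\label{sec:implementation}
\subsection{Levels and sample count}
For a large universal $C_*$, put $n_k=\lceil(\sqrt d+k+C_*)^2\rceil$. Step $j$ of the descent uses level $n_{J-j}$, and round $j$ of the refinement uses level $n_{J'-j}$. The good list and the initial fit use level $n_0$, so $m=O(d)$. These batches have total failure probability at most
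\[
 C\sum_{k\ge0}e^{-\sqrt{n_k}}\le Ce^{-C_*}e^{-\sqrt d}.
\]
Run each filter with $\delta'=e^{-d}/(10(J+1))$. The estimate $\widehat p$, the constant substitutes, and the norm bound in the next subsection each fail with probability at most $e^{-d}/10$, for suitable constants. For large $C_*$, a run therefore produces a function satisfying~\eqref{eq:run} with probability at least $1-e^{-\sqrt d}$.

In any orientation that is not abandoned, $\widehat p\ge\eps/2$ and $q_J\ge c\eps$. If $J'\ge1$, then also $r_{J'}\widehat p>\eps/2$. Whatever the outcomes of the batches, the number of samples in one run is thus at most
\[
 \frac{Cd}\eps+\frac C\eps\sum_{k\ge0}n_k(1-\xi)^k+\frac C\eps\sum_{k\ge0}n_k2^{-k}=O(d/\eps).
\]

\subsection{Operation count}
Each sample costs $O(d)$ operations to read and to test against the current affine function. Quantiles are found by linear-time selection. Together these take $O(d^2/\eps)$ operations.

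All other computations involve only retained points. There are $O(\log(2/\eps))$ steps and rounds, and each retains $O(d+\log^2(2/\eps))$ points. In a hinge fit we enforce this by keeping at most $2\Gamma\rho N$ points of $B$. By Lemma~\ref{lem:hinge}, this does not affect the fits on which the analysis relies. By Proposition~\ref{prop:filter}, the filters cost $\eps^{-1/4}\poly(d,\log(1/\eps))$ operations.

Each remaining optimization minimizes an explicit convex function over a ball of the norm $\nu$. By~\eqref{eq:oned} and a union bound, with probability at least $1-e^{-d}/10$ every sampled point has norm at most $\poly(d/\eps)$ in the isotropic coordinates of $P$. Every cap used in a successful run has mass at least $c\eps$. Hence~\eqref{eq:restrict} gives $|u(x_i)|\le\poly(d/\eps)\,\nu(u)$ for all $u\in\A$. The ratio of the range of each objective to its required accuracy is therefore $\poly(d/\eps)$. The ellipsoid method reaches that accuracy in $O(d^2\log(2d/\eps))$ iterations.

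We always run this many iterations and return the best feasible point. We also abandon an orientation if the good list or Step~2 collects too few points, if a matrix that must be inverted is singular, or if the initial fit is zero. None of this happens on the success events. Every run thus ends within $O(d^2/\eps)+\poly(d)\,\eps^{-1/2}$ operations.

\subsection{Repetition and validation}
Perform $T=\lceil\log(2/\delta)/\sqrt d\,\rceil$ independent runs. With probability at least $1-\delta/2$, one of the at most $4T$ retained functions satisfies~\eqref{eq:run}. Draw $C\eps^{-1}\log(16T/\delta)$ further samples. By multiplicative Chernoff bounds, with probability at least $1-\delta/2$ each retained $f$ has empirical error between $\err_D(f)/2-\eps$ and $2\err_D(f)+\eps$. The function with least empirical error then has true error at most $C(\OPT_D+\eps)$.

The total number of samples is
\[
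 O\bigl((Td+\log(2T/\delta))/\eps\bigr)=O\bigl((d+\sqrt d\log(1/\delta))/\eps\bigr),
\]
and validation takes $O(d\eps^{-1}\log^2(2/\delta))$ operations. Replacing $\eps$ by a small constant multiple of itself completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}
Under log-concave marginals, a constant-factor guarantee against adversarial labels costs only a constant factor in samples over noiseless learning, even for a proper polynomial-time learner and an arbitrary offset. The essential estimate is~\eqref{eq:filter}. It measures the effect of outliers in the norm of the current cap, and that norm becomes comparable to the norm of the rare class by the end of the descent.

The factor $\sqrt d$ in the confidence term comes from the upper tail of empirical second moments in Lemma~\ref{lem:empirical}. We do not know whether a polynomial-time learner can attain $O((d+\log(1/\delta))/\eps)$ for all $\delta$. The approximation constant is large, and we have not tried to reduce it. The argument also relies on uncorrupted unlabeled points and on exponential tails, so it does not cover corrupted features or heavy-tailed marginals.

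\end{document}
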